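\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\CQ}{C_{\mathrm Q}}
\newcommand{\CSK}{C_{\mathrm{SK}}}
\newcommand{\IP}{I_{\mathrm P}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}
\title{Tightness of the Partition Bound for Bell-Pair Networks and the
Conference Key Capacity with Three Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study conference key agreement in a network of $m$ terminals whose links
supply Bell pairs. A target set $A$ wants a common secret key, the other
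terminals are trusted helpers, and any finite-round protocol of local quantum
operations and public communication is allowed. We determine exactly when the
Csisz\'ar--Narayan partition bound is the capacity of every such network: this
happens if and only if $|A|\in\{2,m-2,m-1,m\}$ or $(m,|A|)=(6,3)$. The last pair
is the smallest one at which the bound fails for classical sources, and it is the
only pair at which entanglement restores tightness. In particular, the bound can
be strict for three targets and four helpers. We also give a single-letter
formula for the capacity of every Bell-pair network with three helpers and any
number of targets. This capacity can lie strictly between the classical secret
key capacity and the partition bound, and it is attained without quantum memory.
For three targets, we show that the partition bound remains tight with any number
of helpers, provided that every connected group of helpers has at most three
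members. The converses rest on norm inequalities for overlapping parts of a
tensor network.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $V=[m]$ be a set of terminals, and suppose that each pair $e$ of terminals
receives Bell pairs at rate $c_e\ge0$. The terminals operate on their own qubits
and talk over an authenticated public channel. Their aim is to give the members
of a target set $A\subseteq V$, where $|A|\ge2$, a common key about which a
listener on the channel learns almost nothing. The terminals outside $A$ are
helpers, and the key need not be hidden from them. The largest achievable key
rate is the \emph{conference key capacity} $\CQ$.

One strategy is to measure every qubit in the computational basis. This turns
each Bell pair into a shared secret bit and produces a pairwise independent
network (PIN) \cite{pin}. The secret key capacity $\CSK$ of this classical source
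is given by a linear program (LP) of Csisz\'ar and Narayan \cite{cn}, which
optimizes over fractional partitions of $V$. Keeping only ordinary partitions
gives their \emph{partition bound} $\IP$. Chan showed that the bound is tight for
all classical sources without helpers, and gave a counterexample with
$(m,|A|)=(6,3)$ \cite{chan,chanzheng}. Pathegama and Bhattacharya \cite{pb}
recently completed the classical picture: the bound is tight for all sources
precisely when $|A|\in\{2,m-2,m-1,m\}$.

The partition bound also limits quantum protocols. Neumann, Kampermann, Bru\ss{}
and Trushechkin \cite{neumann} proved this for protocols that measure before they
communicate. Sun \cite{sun} and Ishihara, Roga and Takeoka \cite{irt} proved it
for general local operations and classical communication (LOCC). Thus
\begin{equation}\label{eq:sandwich}
  \CSK\le\CQ\le\IP .
\end{equation}
By \cite{pb}, the two ends of \eqref{eq:sandwich} agree when there are two targets
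or at most two helpers. Outside these cases, \eqref{eq:sandwich} need not determine
the capacity. A classical counterexample does not settle the quantum problem,
because the known quantum converses apply to ordinary partitions and not to
fractional ones. Neumann et al.\ ask whether pairwise keys followed by classical
processing remain optimal when helpers are present.

We address two questions. \emph{For which pairs $(m,|A|)$ is the partition bound
the capacity of every Bell-pair network? What is the capacity with three helpers,
the first number that \cite{pb} does not cover?}

The answer to the first question is the classical list together with one
exceptional pair, $(m,|A|)=(6,3)$. Tightness is lost again if a fourth target or
a fourth helper is added. The answer to the second is an explicit formula. With
three helpers, the classical LP needs only one kind of fractional partition
besides the ordinary ones. The quantum capacity is obtained by adding the weight
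of the lightest link between helpers to the cost of each fractional partition of
this kind. The result can differ from both ends of \eqref{eq:sandwich}. In
particular, the formula identifies all three-helper networks for which the
question of \cite{neumann} has a negative answer.

For the converses, we follow Sun \cite{sun} in comparing the actual run of a
protocol with runs in which groups of terminals are disconnected from one
another. A classical form of this comparison is due to Tyagi and Watanabe
\cite{tw}. For disjoint groups, the estimate needed is the Cauchy--Schwarz
inequality, or a case of Finner's inequality \cite{finner}. Our groups overlap,
and the corresponding estimate is then false in general. We prove two valid
substitutes by splitting measurement tensors according to their singular values.
For achievability, the helpers make Bell measurements on some of the pairs that
they share among themselves, after which the protocol is classical. We show that
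this is optimal by studying the supports of optimal LP solutions, using the
uncrossing method of \cite{chan,pb}.

\subsection*{Layout of this paper}
Section~\ref{sec:prelim} fixes the model and notation, and
Section~\ref{sec:main} states the results. The converse and the achievability
proof for three helpers occupy Sections~\ref{sec:converse} and~\ref{sec:ach}.
Section~\ref{sec:counter} gives the counterexamples that complete the
classification. Section~\ref{sec:groups} treats three targets with many helpers,
and Section~\ref{sec:conclusion} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. A \emph{network} consists of $V$, $A$ and weights
$c_e\ge0$ on the pairs of terminals. A pair of positive weight is a \emph{link}.
In subscripts, we write a set of terminals as a word, so that $uv$ stands for
$\{u,v\}$.

\subsection*{Conference key agreement in Bell-pair networks}

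At blocklength $n$, the ends of each pair $e$ share the state
$d_e^{-1/2}\sum_{i=1}^{d_e}|i\rangle|i\rangle$, where
$d_e=2^{\lfloor nc_e\rfloor}$. A \emph{protocol} has finitely many steps, whose
number may depend on $n$, and the terminals speak in round-robin order. At step
$j$, the speaker applies a quantum instrument with finitely many outcomes to its
own registers and broadcasts the outcome $F_j$. The instrument may depend on the
earlier messages $F_{<j}$, and local ancillas and quantum memory are allowed.
Let $F$ be the whole transcript. Finally, each terminal $v$ makes a measurement
depending on $F$ and keeps its outcome $W_v$. Each target $a$ computes
$K_a\in\{0,1\}^{L_n}$ from $(W_a,F)$.

\begin{definition}[Conference key capacity]
Fix $a_0\in A$. A rate $r$ is \emph{achievable} if there are protocols with
$\liminf L_n/n\ge r$ and numbers $\epsilon_n\to0$ such that
\[
 \Pr(K_a=K_{a_0}\text{ for all }a\in A)\ge1-\epsilon_n,\qquad
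 \tfrac12\nm{P_{K_{a_0}F}-P_{\mathrm{unif}}\times P_F}_1\le\epsilon_n .
\]
The supremum of achievable rates is $\CQ$.
\end{definition}

\subsection*{The LP characterization and the partition bound}

It is convenient to clear denominators in a fractional partition and to pass to
complements.

\begin{definition}[Covers]
A \emph{$t$-cover}, where $t\ge1$, is a finite multiset $\cF$ of proper subsets of
$V$, each meeting $A$, such that every terminal lies in exactly $t$ members. We
put $g(\cF)=|\cF|-t$, which is positive. For a set function $h$, we put
\[
  \Delta_h(\cF)=\sum_{S\in\cF}h(S)-t\,h(V).
\]
The \emph{value} of $\cF$ is $\Delta_h(\cF)/g(\cF)$. A $1$-cover is an
\emph{admissible partition}.
\end{definition}

Let $\Lambda(A)$ be the polytope of fractional partitions. Its points are the
nonnegative weights $\lambda_B$ on the sets $B$ with $\emptyset\ne B\not\supseteq A$
that satisfy $\sum_B\lambda_B\mathbf 1_B=\mathbf 1_V$. A cover determines a point
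of $\Lambda(A)$, in which $\lambda_{V\setminus S}$ is the multiplicity of $S$
divided by $g(\cF)$. Every rational point arises in this way. We call a cover
\emph{extreme} if it determines an extreme point.

\begin{theorem}[\cite{cn}]\label{thm:cn}
Let $h(S)=H(X_S)$ be the entropy function of a finite-alphabet memoryless source.
Its secret key capacity for the target set $A$ is
\[
  C(h)=\min_{\cF}\frac{\Delta_h(\cF)}{g(\cF)},
\]
where the minimum is over all covers. Dually, there is $R\in\mathbb R^V$ such that
$\varphi(S)=h(S)-\sum_{v\in S}R_v$ satisfies $\varphi(V)=C(h)$ and
$\varphi(S)\ge C(h)$ for every $S$ that meets $A$.
\end{theorem}

\begin{theorem}[\cite{pb}]\label{thm:pb}
If $|A|\in\{2,m-2,m-1,m\}$, the minimum in Theorem~\ref{thm:cn} is attained by an
admissible partition.
\end{theorem}

The entropy function of the PIN is $h_0(S)=\sum_{e:\,e\cap S\ne\emptyset}c_e$. We
write $\CSK=C(h_0)$ and $\Delta=\Delta_{h_0}$. For a $t$-cover,
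\begin{equation}\label{eq:length}
  \Delta(\cF)=\sum_e c_e\ell_e,\qquad
  \ell_e=\#\{S\in\cF:e\cap S\neq\emptyset\}-t=t-\#\{S\in\cF:e\subseteq S\}.
\end{equation}
For an admissible partition $\pi$, this is the weight of the links between
different blocks. The partition bound is
\[
  \IP=\min_{\pi\text{ admissible}}\frac{\Delta(\pi)}{|\pi|-1}.
\]

\subsection*{Tensor networks}

A \emph{tensor network} assigns a finite index set to each link, and to each
terminal $v$ a complex array $T_v$ with one index for each link at $v$. For
$S\subseteq V$, the array $T_S$ is obtained by multiplying the arrays $T_v$,
$v\in S$, and summing over the index of every link inside $S$. Its remaining
indices are \emph{free}. Thus $T_V$ is a number. We write $\nm{\cdot}$ for the
Euclidean norm and use two elementary facts.

First, by the Cauchy--Schwarz inequality, the contraction of two arrays has norm
at most the product of their norms. Hence
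\begin{equation}\label{eq:cs}
  \nm{T_{S\cup S'}}\le\nm{T_S}\,\nm{T_{S'}}\qquad\text{for disjoint }S,S'.
\end{equation}

Second, an array $M$ may be regarded as a linear map from a chosen set of its
indices to the others. For $\theta>0$, let $P$ be the orthogonal projector onto
the span of the right singular vectors with singular value greater than $\theta$.
We call $P$ the \emph{projector of $M$ at level $\theta$}. For any array $Y$ whose
indices include the input indices of $M$,
\begin{equation}\label{eq:svd}
  \nm{PY}\le\theta^{-1}\nm{MY},\qquad
  \nm{M(I-P)Y}\le\theta\nm{Y},\qquad
  \operatorname{rank}P\le\nm{M}^2/\theta^2 .
\end{equation}
A projector inserted on some links can be absorbed into the array on either side,
after transposition if necessary. Applying it to free indices does not increase
the norm.

\section{Main Results}\label{sec:main}

\begin{theorem}[Tightness of the partition bound]\label{thm:class}
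Fix $m$ and $A\subseteq[m]$ with $|A|\ge2$. The equality $\CQ=\IP$ holds for every
Bell-pair network on these terminals if and only if
\[
  |A|\in\{2,m-2,m-1,m\}\qquad\text{or}\qquad(m,|A|)=(6,3).
\]
\end{theorem}

The first four cases follow from \eqref{eq:sandwich} and Theorem~\ref{thm:pb}. The
new statements are tightness at $(6,3)$ and failure at every other pair. The
former is a consequence of the capacity formula for three helpers, which involves
the following covers.

\begin{definition}[Suns]\label{def:sun}
Suppose that $V\setminus A=\{u_1,u_2,u_3\}$. Let $\cL$ be a partition of $A$, and
let $A_1,A_2,A_3$ be disjoint nonempty unions of its blocks. Put
\[
 S_1=A_1\cup\{u_2,u_3\},\qquad S_2=A_2\cup\{u_1,u_3\},\qquad
 S_3=A_3\cup\{u_1,u_2\}.
\]
The associated \emph{sun} is the $2$-cover consisting of $S_1,S_2,S_3$, one copy
of each block of $\cL$ inside $A_1\cup A_2\cup A_3$, and two copies of every other
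block.
\end{definition}

\begin{theorem}[Capacity with three helpers]\label{thm:three}
Consider a Bell-pair network with exactly three helpers $u_1,u_2,u_3$, and let
$c_*=\min\{c_{u_1u_2},c_{u_1u_3},c_{u_2u_3}\}$. Then
\begin{equation}\label{eq:three}
  \CQ=\min\Bigl\{\IP,\ \min_{\sigma}\frac{\Delta(\sigma)+c_*}{g(\sigma)}\Bigr\},
  \qquad\text{whereas}\qquad
  \CSK=\min\Bigl\{\IP,\ \min_{\sigma}\frac{\Delta(\sigma)}{g(\sigma)}\Bigr\}.
\end{equation}
Here $\sigma$ ranges over all suns, and an empty minimum is $+\infty$. The capacity
$\CQ$ is achieved by protocols that measure all qubits before any communication.
\end{theorem}

Thus, with three helpers, pairwise keys followed by classical processing are
suboptimal exactly when the helpers form a triangle and $\CSK<\IP$.
Corollary~\ref{cor:between} gives a network in which $\CSK<\CQ<\IP$.

For three targets, tightness persists with any number of helpers as long as they
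form small connected groups.

\begin{theorem}[Helpers in small groups]\label{thm:groups}
Let $|A|=3$. If every connected component of the graph of links between helpers
has at most three vertices, then $\CQ=\IP$. The conclusion can fail when the
helpers form a single cycle of length four.
\end{theorem}

\section{Converse proofs}\label{sec:converse}

\subsection{From tensor inequalities to bounds on the key rate}

We allow a member $S$ of a cover to come with a list of links inside $S$ that are
\emph{opened}. The array $T_S^\circ$ is defined like $T_S$, except that the two
ends of an opened link are kept as separate free indices. Let $o_e$ be the number
of members in which $e$ is opened.

\begin{lemma}\label{lem:converse}
Let $\cF$ be a $t$-cover, possibly with opened links. Suppose that there is a
constant $\kappa$ such that all tensor networks on the given links, of all
dimensions, satisfy
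\begin{equation}\label{eq:finner}
   |T_V|^t\le\kappa\prod_{S\in\cF}\nm{T_S^\circ}.
\end{equation}
Then $\CQ\le\bigl(\Delta(\cF)+\sum_e o_ec_e\bigr)/g(\cF)$.
\end{lemma}

\begin{proof}
Fix a protocol. Composing the operations of terminal $v$ along a partial
transcript gives a positive operator $E_v(f_{\le j})$ on its initial registers.
The probability of $f_{\le j}$ is the expectation of
$\bigotimes_vE_v(f_{\le j})$ in the network state. These operators start at the
identity. At step $j$, the speaker's operator satisfies
$\sum_{f_j}E_v(f_{\le j})=E_v(f_{<j})$, and the other operators do not change. The
final measurements give operators with $\sum_{w_v}E_v(f,w_v)=E_v(f)$. By splitting
these operators and refining $W_v$, we may assume that each has rank at most one.
Write $E_v(f,w_v)=|\psi\rangle\langle\psi|$, and let $T_v$ be the array of
coordinates of $\langle\psi|$. The probability of $(f,w_V)$ is then
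\[
   p=|T_V|^2\Big/\prod_e d_e .
\]

For $S\in\cF$, let $\rho_S$ be the state of the registers of $S$ in which the
unopened links inside $S$ are maximally entangled and all other registers are
maximally mixed. Define
\[
  q_S(f,w_S)=\operatorname{tr}\Bigl[\rho_S\bigotimes_{v\in S}E_v(f,w_v)\Bigr]
  =\nm{T_S^\circ}^2\Big/
   \Bigl(\prod_{e:\,e\cap S\ne\emptyset}d_e\prod_{e\text{ opened in }S}d_e\Bigr).
\]
By \eqref{eq:length} and \eqref{eq:finner}, whenever $p>0$ we have $q_S>0$ for all
$S\in\cF$ and
\begin{equation}\label{eq:pointwise}
  t\log p-\sum_{S\in\cF}\log q_S\le2\log\kappa+n\sum_e(\ell_e+o_e)c_e .
\end{equation}

The identities for the operators $E_v$ show that $q_S$ is a product of conditional
pmfs. There is one factor $q_S(f_j\,|\,f_{<j})$ for each step whose speaker is in
$S$, and a last factor $q_S(w_S\,|\,f)$. Take expectations under $p$. Since
cross-entropy is at least entropy,
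\[
  \mathbb E[-\log q_S]\ge\sum_{j:\ \text{speaker in }S}H(F_j\,|\,F_{<j})
  +H(W_S\,|\,F).
\]
Every speaker lies in $t$ members, and $\mathbb E[-\log p]=H(F)+H(W_V\,|\,F)$.
Therefore
\begin{equation}\label{eq:entropy}
  \mathbb E\Bigl[t\log p-\sum_{S\in\cF}\log q_S\Bigr]
  \ge\sum_{S\in\cF}H(W_S\,|\,F)-tH(W_V\,|\,F).
\end{equation}

Let $K=K_{a_0}$. Each member $S$ contains a target, so Fano's inequality gives
\[
  H(W_S\,|\,F)\ge H(K\,|\,F)+H(W_S\,|\,K,F)-\epsilon_nL_n-1 .
\]
Also, $H(W_V\,|\,F)=H(K\,|\,F)+H(W_V\,|\,K,F)$, and Shearer's inequality gives
$\sum_SH(W_S\,|\,K,F)\ge tH(W_V\,|\,K,F)$. The right side of \eqref{eq:entropy} is
thus at least $g(\cF)H(K\,|\,F)-|\cF|(\epsilon_nL_n+1)$. Secrecy and the continuity
of entropy give $H(K\,|\,F)\ge(1-\epsilon_n)L_n-1$. Combine these estimates with
\eqref{eq:pointwise}, divide by $n$, and let $n\to\infty$.
\end{proof}

For an admissible partition, \eqref{eq:finner} follows from \eqref{eq:cs}, and the
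lemma recovers the bound $\CQ\le\IP$ of \cite{sun,irt}.

\subsection{The converse for three helpers}

\begin{lemma}\label{lem:sun}
Let $\sigma$ be a sun in which the link $u_2u_3$, if present, is opened in $S_1$.
Then \eqref{eq:finner} holds with $t=2$ and $\kappa=4$.
\end{lemma}

\begin{proof}
For $i=1,2,3$, let $b_i$ be the product of $\nm{T_L}$ over the blocks $L\in\cL$
inside $A_i$. Let $b_0$ be the product over the remaining blocks. Regard
$M=T_{u_3}$ as a map from its links to $A_1$ to its other links, and let $P$ be its
projector at level $\theta$. Inserting $I=P+(I-P)$ on the links between $A_1$ and
$u_3$ writes $T_V$ as a sum of two terms.

Since $u_2u_3$ is opened, we have $T^\circ_{S_1}=MT_{A_1\cup\{u_2\}}$. The first
term is the contraction of $PT_{A_1\cup\{u_2\}}$, of $T_{S_2}$, and of the arrays
$T_L$ with $L$ outside $A_1\cup A_2$. The second is the contraction of
$M(I-P)T_{A_1}$, of $T_{S_3}$, and of the arrays $T_L$ with $L$ outside
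$A_1\cup A_3$. By \eqref{eq:cs} and \eqref{eq:svd},
\[
  |T_V|\le\theta^{-1}\,b_0b_3\nm{T^\circ_{S_1}}\nm{T_{S_2}}
   +\theta\,b_0b_1b_2\nm{T_{S_3}} .
\]
Taking the infimum over $\theta>0$ gives
$|T_V|^2\le4b_0^2b_1b_2b_3\nm{T^\circ_{S_1}}\nm{T_{S_2}}\nm{T_{S_3}}$.
\end{proof}

By symmetry, we may open the lightest of the three pairs of helpers.
Lemmas~\ref{lem:converse} and~\ref{lem:sun} then give
$\CQ\le(\Delta(\sigma)+c_*)/g(\sigma)$ for every sun. This proves the converse part
of Theorem~\ref{thm:three}.

\section{Achievability with three helpers}\label{sec:ach}

\subsection{Bell measurements on the helper triangle}

Take one Bell pair from each side of the helper triangle. Each helper measures the
commuting Pauli observables $X\otimes X$ and $Z\otimes Z$ on its two qubits, as in
entanglement swapping \cite{swap}, and keeps the outcome in $\mathbb F_2^2$
private. The three outcomes sum to zero, because $X^{\otimes6}$ and $Z^{\otimes6}$
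fix the state. A nontrivial product of the observables of two helpers acts
nontrivially on a qubit whose partner is held by the third helper, so it has mean
zero. Hence any two outcomes are independent and uniform.

A set of $0,1,2,3$ helpers therefore has entropy $0,2,4,4$, respectively.
Measuring the same qubits in the computational basis gives $0,2,3,3$. Use Bell
measurements at rate $\tau\in[0,c_*]$, and measure all other qubits in the
computational basis. The resulting classical source has entropy function
\[
  h_\tau(S)=h_0(S)+\tau\cdot\mathbf 1\{|S\setminus A|\ge2\}.
\]
Applying Theorem~\ref{thm:cn} to long blocks, in which rounding the numbers of
pairs has a vanishing effect, gives
\begin{equation}\label{eq:ach}
  \CQ\ge\max_{0\le\tau\le c_*}C(h_\tau).
\end{equation}

Call an admissible partition \emph{separating} if the three helpers lie in three
different blocks. Counting the members that contain at least two helpers, we get
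\begin{equation}\label{eq:slopes}
 \Delta_{h_\tau}(\cF)=
 \begin{cases}
   \Delta(\cF)+\tau,&\cF\text{ is a sun},\\
   \Delta(\cF)-\tau,&\cF\text{ is a separating partition},\\
   \Delta(\cF),&\cF\text{ is any other admissible partition}.
 \end{cases}
\end{equation}

\subsection{Properties of optimal and extreme covers}

A cover is \emph{nested} if any two members that share a target are comparable
under inclusion. Part~(i) of the next lemma is a form of the covering property in
\cite{pb}.

\begin{lemma}\label{lem:structure}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For any source and any number of helpers, the minimum in
Theorem~\ref{thm:cn} is attained by a nested extreme cover.
\item With three helpers, every nested extreme cover is a multiple of an
admissible partition or of a sun.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In terms of $\lambda\in\Lambda(A)$, the value of a cover is
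$h(V)-\sum_B\lambda_B\,(h(V)-h(V\setminus B))$. Among the minimizers, choose an
extreme point that maximizes $\sum_B\lambda_B|B|^2$. Suppose that two incomparable
sets $B,B'$ in its support omit a common target. Move a small equal weight from
$B,B'$ to $B\cup B'$ and $B\cap B'$, discarding the latter if it is empty. This
preserves feasibility. It does not increase the value, since $h$ is submodular,
and it strictly increases $\sum_B\lambda_B|B|^2$. This contradiction shows that
the cover is nested.

(ii) Let $\cF$ be a nested extreme $t$-cover. For $a\in A$, call the smallest
member containing $a$ a \emph{leaf}. A terminal in this leaf lies in all $t$
members containing $a$, and hence in no other member. Thus distinct leaves are
disjoint, and every member is a union of at least one leaf and some
\emph{unattached} helpers, meaning helpers that lie in no leaf. A member that is
not a leaf has multiplicity less than $t$, because it properly contains a leaf.

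The vectors $\mathbf 1_S$ of the distinct members are linearly independent. To see
this, suppose that $\sum_Sz_S\mathbf 1_S=0$ with $z\ne0$. Then
$\sum_Sz_S\mathbf 1_{V\setminus S}=(\sum_Sz_S)\mathbf 1_V$. By extremality, the
vectors $\mathbf 1_{V\setminus S}$ are independent, so
$z_S=(\sum_{S'}z_{S'})\lambda_{V\setminus S}$ for all $S$. All $z_S$ are then
nonzero and of the same sign, which is impossible.

Form the incidence matrix whose rows are the unattached helpers and whose columns
are the distinct members that are not leaves. By the preceding paragraphs, its
columns are independent. If it has no rows, it has no columns, and $\cF$ is a
multiple of the partition into leaves.

Otherwise, each row has sum $t$ when the columns are weighted by multiplicity, so
each row has at least two ones. If one row consisted only of ones, all rows would,
contradicting independence. There are therefore at least three columns. Since
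there are at most three rows, the matrix is $3\times3$, and its rows are the three
vectors with two ones. The three members have multiplicity $t/2$ and contain the
three pairs of helpers. They are incomparable, so they share no target. The leaves
inside them have multiplicity $t/2$, and the other leaves have multiplicity $t$.
Hence $\cF$ is a multiple of a sun.
\end{proof}

Applied to $h_0$, the lemma gives the formula for $\CSK$ in \eqref{eq:three}.

By \eqref{eq:slopes}, increasing $\tau$ raises the value of a sun and lowers that
of a separating partition. The next lemma shows that this conflict alone never
determines the optimum.

\begin{lemma}\label{lem:tie}
Consider a source with three helpers. If a sun and a separating partition both
attain the minimum in Theorem~\ref{thm:cn}, then so does an admissible partition
that is not separating.
\end{lemma}

\begin{proof}
Take $\varphi$ from Theorem~\ref{thm:cn}, and call a set $S$ that meets $A$
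\emph{tight} if $\varphi(S)=C(h)$. A $t$-cover satisfies
$\Delta_h(\cF)=\sum_{S\in\cF}\varphi(S)-tC(h)$, so it is optimal exactly when all
its members are tight. By submodularity, if two tight sets share a target, then
their union and intersection are tight.

Use the notation of Definition~\ref{def:sun} for the sun. Let $\pi$ be the
separating partition, and let $B_i$ be its block containing $u_i$. Call the
nonempty sets $L\cap B$, with $L\in\cL$ and $B\in\pi$, \emph{cells}. The cells are
tight and partition $A$. Each of $S_i\cap A$ and $B_i\cap A$ is a union of cells.

The nonempty set $A_3$ is disjoint from $S_1$ and $S_2$, and it cannot lie in both
$B_1$ and $B_2$. Hence $S_i\cup B_i\ne V$ for some $i\in\{1,2\}$. This union
contains all the helpers. If $S_i$ and $B_i$ are disjoint, take them as two blocks.
Otherwise they share a target, and we take their union as one block. In either
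case, add the cells outside $S_i\cup B_i$. The result is an admissible partition
into tight sets in which two helpers share a block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $U$ be the claimed value of $\CQ$. Section~\ref{sec:converse} gives
$\CQ\le U$. Let $\tau^*$ attain the maximum in \eqref{eq:ach}, and suppose that
$C(h_{\tau^*})<U$.

By Lemma~\ref{lem:structure}, $C(h_\tau)$ is the minimum of finitely many affine
functions of $\tau$, one for each sun and each admissible partition. The signs of
their slopes are given by \eqref{eq:slopes}. A nonseparating partition has constant
value at least $\IP\ge U$, so it is not optimal at $\tau^*$. If only separating
partitions are optimal, then maximality forces $\tau^*=0$, where their values are
at least $U$. If only suns are optimal, then maximality forces $\tau^*=c_*$, where
their values are at least $U$. Both cases are impossible, so a sun and a
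separating partition are both optimal. Lemma~\ref{lem:tie} now yields an optimal
nonseparating partition, a contradiction. Thus $C(h_{\tau^*})\ge U$.
\end{proof}

\subsection{\texorpdfstring{$(m,|A|)=(6,3)$}{(m,|A|)=(6,3)}}

\begin{corollary}\label{cor:six}
With three targets and three helpers,
$\CQ=\max_{0\le\tau\le c_*}C(h_\tau)=\IP$.
\end{corollary}

\begin{proof}
Number the helpers so that $c_*=c_{u_2u_3}$. In any sun $\sigma$, each $A_i$ is a
single target $a_i$, and $g(\sigma)=4$. Replace the members $S_1$ and $\{a_1\}$ by
$\{a_1,u_2\}$ and $\{a_1,u_3\}$. By \eqref{eq:length}, this increases $\Delta$ by
exactly $c_*$. The new cover is the union of the admissible partitions
$\{\{a_1,u_2\},S_2,\{a_3\}\}$ and $\{\{a_1,u_3\},\{a_2\},S_3\}$. Hence
$\Delta(\sigma)+c_*\ge4\IP$, and the claim follows from Theorem~\ref{thm:three}
and its proof.
\end{proof}

This establishes all the positive cases of Theorem~\ref{thm:class}.

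\section{Counterexamples for \texorpdfstring{$3\le|A|\le m-3$ and $m\ge7$}
{3 <= |A| <= m-3 and m >= 7}}\label{sec:counter}

We construct two networks on seven terminals and then enlarge them.

\subsection{\texorpdfstring{$(m,|A|)=(7,3)$}{(m,|A|)=(7,3)}}

Let the targets be $a_1,a_2,a_3$, and let the helpers $u,x,y,v$ form a cycle in
this order. The links and their weights $c_e$ are as follows. The last row is used
later.
\[
\begin{array}{c|cccc|cccc|cccc}
 e&a_1u&a_2u&a_1v&a_2v&a_1x&a_3x&a_2y&a_3y&ux&xy&yv&uv\\\hline
 c_e&1&2&3&2&4&4&4&4&2&2&2&1\\
 \ell_e&2&2&1&3&3&1&3&1&3&1&3&1
\end{array}
\]

\begin{proposition}\label{prop:73}
This network has $\IP=8$ and $\CQ\le31/4$.
\end{proposition}

The converse uses the following inequality, in which no link is opened.

\begin{lemma}\label{lem:ring}
Every tensor network on these links satisfies
$|T_V|^4\le256\,\alpha\beta\gamma\delta$, where
\begin{align*}
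 \alpha&=\nm{T_{a_1uvx}}\,\nm{T_{a_2}}\,\nm{T_{a_3xy}},&
 \beta&=\nm{T_{a_1}}\,\nm{T_{a_2uvy}}\,\nm{T_{a_3}},\\
 \gamma&=\nm{T_{a_1uv}}\,\nm{T_{a_2}}\,\nm{T_{a_3xy}},&
 \delta&=\nm{T_{a_1v}}\,\nm{T_{a_2u}}\,\nm{T_{a_3xy}}.
\end{align*}
\end{lemma}

\begin{proof}
We may assume that $T_V\ne0$, so all these norms are positive. Fix
$\theta,r,s>0$, and define three projectors.
\begin{itemize}
\item Regard $T_x$ as a map with inputs $a_1x$ and $ux$. Let $P$ be its projector
at level $\theta$.
\item Regard $T_{a_2u}$ as a map with input $ux$. Let $Q$ be its projector at
level $\nm{T_{a_2u}}/\sqrt s$. Its rank is at most $s$.
\item Regard $T_{a_2}$ as a map with input $a_2y$. Let $Q'$ be its projector at
level $\nm{T_{a_2}}/\sqrt r$. Its rank is at most $r$.
\end{itemize}
We split $T_V$ into four terms. Begin by writing $T_x=T_xP+T'_x$, where
$T'_x=T_x(I-P)$.

\textbf{Term 1:} $T_x$ is replaced by $T_xP$. This term is the contraction of
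$PT_{a_1uv}$, $T_{a_2}$ and $T_{a_3xy}$. Applying the map $T_x$ to $T_{a_1uv}$ gives
$T_{a_1uvx}$. By \eqref{eq:svd}, the term has modulus at most $\alpha/\theta$.

In the other three terms, $T_x$ is replaced by $T'_x$. Let $Y$ be the contraction
of $T_{a_3}$, $T'_x$ and $T_y$. Since $I-P$ acts on free indices of $T_{a_3xy}$, we
have $\nm Y\le\nm{T_{a_3xy}}$. Now insert $Q+(I-Q)$ on the link $ux$, between $T_u$
and $T'_x$.

\textbf{Term 2:} the link $ux$ carries $Q$. Contract $T'_x$ with $T_{a_1}$, and
absorb $Q$ into the free index $ux$. In an orthonormal basis adapted to this
projector, the resulting array has at most $s$ nonzero slices. Each slice is $T'_x$
applied to the tensor product of $T_{a_1}$ and a unit vector. The array therefore
has norm at most $\sqrt s\,\theta\nm{T_{a_1}}$. Contracting it with $T_{a_2uvy}$ and
$T_{a_3}$ bounds the term by $\theta\sqrt s\,\beta$.

In the remaining part, $ux$ carries $I-Q$. Insert $(I-Q')+Q'$ on the link $a_2y$.

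\textbf{Term 3:} the link $a_2y$ carries $I-Q'$. Absorb $I-Q$ into $Y$. The only
link between $a_2$ and $\{a_3,x,y\}$ is $a_2y$, so applying $T_{a_2}(I-Q')$ gives an
array of norm at most $\nm{T_{a_2}}\nm Y/\sqrt r$. Contracting it with $T_{a_1uv}$
bounds the term by $\gamma/\sqrt r$.

\textbf{Term 4:} the link $a_2y$ carries $Q'$. The links between $\{a_2,u\}$ and
$\{a_3,x,y\}$ are $ux$ and $a_2y$. Let $M$ be $T_{a_2u}$ regarded as a map with
these two inputs. A vector in the range of $(I-Q)\otimes Q'$ has the form
$\sum_j\xi_j\otimes\eta_j$, where the $\eta_j$ are at most $r$ orthonormal vectors
and $Q\xi_j=0$. By the choice of $Q$, we have
$\nm{M(\xi_j\otimes\eta_j)}\le\nm{T_{a_2u}}\nm{\xi_j}/\sqrt s$. The triangle and
Cauchy--Schwarz inequalities show that $M((I-Q)\otimes Q')$ has operator norm at
most $\sqrt{r/s}\,\nm{T_{a_2u}}$. Applying this map to $Y$ and contracting with
$T_{a_1v}$ bounds the term by $\sqrt{r/s}\,\delta$.

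Altogether,
\[
  |T_V|\le\frac{\alpha}{\theta}+\theta\sqrt s\,\beta+\frac{\gamma}{\sqrt r}
   +\sqrt{\frac rs}\;\delta .
\]
Let $\omega=(\alpha\beta\gamma\delta)^{1/4}$. The choices $\theta=\alpha/\omega$,
$\sqrt r=\gamma/\omega$ and $\sqrt s=\gamma\delta/\omega^2$ make each of the four
summands equal to $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:73}]
The twelve sets in Lemma~\ref{lem:ring} form a $4$-cover with $g=8$. Its
coefficients $\ell_e$ are listed in the table, and $\sum_ec_e\ell_e=62$.
Lemma~\ref{lem:converse} gives $\CQ\le62/8=31/4$.

Next, consider an admissible partition into three blocks. Give label $i$ to the
block containing $a_i$, and let $u$ and $v$ have labels $i$ and $j$. The links from
$x$ and $y$ to the targets contribute at least $8$ to the cut. They contribute at
least $12$ if $x$ has label $2$ or $y$ has label $1$. Including the path $u,x,y,v$,
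the contribution is therefore at least $8+z_{ij}$, where
\[
  z_{11}=z_{22}=z_{21}=4,\qquad z_{33}=0,\qquad z_{ij}=2\quad\text{otherwise}.
\]
Indeed, the path is cut whenever $i\ne j$. In the first three cases it is cut at
least twice, unless $x$ has label $2$ or $y$ has label $1$.

The links from $u$ to the targets contribute $2,1,3$ for $i=1,2,3$. Those from $v$
contribute $2,3,5$ for $j=1,2,3$, and $uv$ contributes $1$ if $i\ne j$. The total
is thus at least the $(i,j)$ entry of
\[
 \begin{pmatrix}16&16&18\\16&16&17\\16&17&16\end{pmatrix}.
\]
Hence every admissible partition into three blocks has value at least $8$.

The links at each target have total weight $8$. An admissible bipartition can thus
be refined into three blocks by isolating one target, at an added cost of at most
$8$. It follows that every admissible bipartition cuts weight at least $8$.
Isolating a target attains this value, so $\IP=8$.
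\end{proof}

\begin{remark}\label{rem:ckr}
Merge $u$ with $v$ and halve all weights. The result is the six-vertex multiway cut
example of C\u{a}linescu, Karloff and Rabani \cite{ckr}. It has $\IP=4$, since
merging helpers cannot lower the partition bound and each target has weighted
degree $4$. It also has a sun of value $15/4$. By Corollary~\ref{cor:six},
$\CSK\le15/4<4=\CQ$. Thus tightness at $(6,3)$ is a quantum effect, which does not
hold for classical PINs. By Lemma~\ref{lem:converse}, this example also shows that
Lemma~\ref{lem:sun} fails for every constant $\kappa$ if no link is opened.
\end{remark}

\subsection{\texorpdfstring{$(m,|A|)=(7,4)$}{(m,|A|)=(7,4)}}

Let $A=\{a_1,a_1',a_2,a_3\}$. Let $\sigma$ be the sun in which $\cL$ consists of
singletons, $A_1=\{a_1,a_1'\}$, $A_2=\{a_2\}$ and $A_3=\{a_3\}$. Let $G$ be the
graph whose edges are all pairs inside $S_1$, $S_2$ or $S_3$, except $u_2u_3$. Each
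graph $G-u_i$ is connected and has six vertices. List all spanning trees of these
three graphs, and let $N$ be their total number. Let $c_e$ be the number of listed
trees that contain $e$.

\begin{proposition}\label{prop:74}
This network has $\CQ\le N<\IP$.
\end{proposition}

\begin{proof}
Each link lies inside exactly one member of $\sigma$, so
$\Delta(\sigma)=\sum_ec_e=5N$. Since $g(\sigma)=5$ and $c_*=0$,
Theorem~\ref{thm:three} gives $\CQ\le N$.

Every listed tree contains $A$, so an admissible partition $\pi$ cuts at least
$|\pi|-1$ of its edges. It suffices to show that equality cannot hold for all the
trees. Suppose that it does. Then every block meets every listed tree in a subtree.
Write $p\sim q$ if $p$ and $q$ share a block. A path in $G$ that omits some helper
extends to a listed tree. Hence, if the ends of such a path share a block, the
whole path lies in that block.

Suppose first that $u_2\sim u_3$. The path $u_2,a_1,a_1',u_3$ puts $a_1$ and $a_1'$
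in their block. The helper $u_1$ shares a block with some target. If that target is
$a_2$ or $a_3$, use the path $u_1,u_3,a_2$ or $u_1,u_2,a_3$, respectively. In every
case, all three helpers share a block. The paths $u_1,a_2,u_3$ and $u_1,a_3,u_2$
then show that $\pi$ has only one block, a contradiction.

Now suppose that $u_2\not\sim u_3$. Each of $a_1,a_1',a_2$ is joined to $u_2$ by a
path that passes through $u_3$ and omits $u_1$. None of them can share a block with
$u_2$, so $u_2\sim a_3$. The path $u_2,u_1,a_3$ gives $u_1\sim u_2$. By symmetry,
$u_1\sim u_3$, which is again a contradiction.
\end{proof}

\begin{corollary}\label{cor:between}
There is a network with four targets and three helpers in which $\CSK<\CQ<\IP$.
\end{corollary}

\begin{proof}
Add the link $u_2u_3$ with a small weight $\epsilon>0$. Then $c_*=\epsilon$, and
$\IP$ does not decrease. By \eqref{eq:three}, we have $\CQ\le N+2\epsilon/5<\IP$.
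The formula for $\CQ$ is therefore attained by a sun, and the same sun gives
$\CSK<\CQ$.
\end{proof}

\subsection{The remaining pairs}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:class}]
Let $3\le|A|\le m-3$ and $m\ge7$. Start from Proposition~\ref{prop:73} if $|A|=3$,
and from Proposition~\ref{prop:74} otherwise. Add the missing helpers as isolated
terminals. Attach each missing target to one fixed old target by a link of weight
at least $|A|$ times the old partition bound.

An admissible partition that cuts a new link has value at least the old bound. Any
other admissible partition restricts to one of the old network with the same value.
Thus $\IP$ does not decrease. The fixed old target can simulate all the new
terminals and links locally, so $\CQ$ does not increase. Hence $\CQ<\IP$.
\end{proof}

\section{Conference key capacity for three targets and small groups of helpers}
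\label{sec:groups}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
The last assertion is Proposition~\ref{prop:73}. For the first, add isolated
helpers if necessary and divide the links among subnetworks $G_1,\dots,G_k$. Each
subnetwork consists of $A$ and three helpers of its own.

In $G_j$, let $\mu_j$ be the least weight cut by an admissible partition into three
blocks. Let $\nu_j(a)$ be the least weight of a cut that separates $a\in A$ from
the other two targets. The helpers of different subnetworks can be assigned to
blocks independently, so
\begin{equation}\label{eq:additive}
  \IP=\min\Bigl\{\tfrac12\sum_j\mu_j,\ \min_{a\in A}\sum_j\nu_j(a)\Bigr\}.
\end{equation}

To choose the measurements in $G_j$, temporarily add a large weight $M$ to each
pair of targets. Its partition bound becomes $(\mu_j+3M)/2$, and
Corollary~\ref{cor:six} provides a rate $\tau_j$ of Bell measurements that attains
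this bound. The added weights contribute $3M$ to each partition into three blocks
and $6M$ to each sun. Let $h^j$ be the entropy function obtained by using $\tau_j$
in $G_j$ itself. Then
\begin{equation}\label{eq:local}
  \Delta_{h^j}(\pi)\ge\mu_j\quad\text{if }|\pi|=3,\qquad
  \Delta_{h^j}(\sigma)\ge2\mu_j\quad\text{for every sun }\sigma .
\end{equation}
By \eqref{eq:slopes}, the costs of bipartitions are unchanged. Making these
measurements in all subnetworks gives independent sources, whose entropy functions
add up to a function $h$ with $\CQ\ge C(h)$.

Let $\cF$ be a nested optimal cover for $h$. At most one two-element set occurs
among the intersections $S\cap A$, $S\in\cF$. Number the targets so that this set,
if it occurs, is $\{a_1,a_2\}$. Suppose that $\{a_1\}$ occurs $p$ times and
$\{a_1,a_2\}$ occurs $q$ times. All targets are covered equally often, so $\{a_2\}$
occurs $p$ times and $\{a_3\}$ occurs $p+q$ times. Thus $g(\cF)=2p+q$.

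Restrict $\cF$ to the terminals of $G_j$, and discard the members that contain all
of them. This does not change $\Delta_{h^j}$ and leaves a nested cover. The
corresponding fractional partition is a convex combination of extreme points
supported within its support. By Lemma~\ref{lem:structure}(ii), the restricted
cover is therefore a nonnegative combination of admissible partitions and suns.

Every bipartition in this combination separates $a_3$ from $\{a_1,a_2\}$, and their
coefficients sum to $q$. Counting the members that meet $A$ in $\{a_1\}$ shows that
the coefficients of the three-block partitions, plus twice those of the suns, sum
to $p$. By \eqref{eq:local} and \eqref{eq:additive},
\[
  \Delta_h(\cF)\ge\sum_j\bigl(p\mu_j+q\,\nu_j(a_3)\bigr)\ge(2p+q)\IP .
\]
Hence $\CQ\ge C(h)\ge\IP$, and \eqref{eq:sandwich} gives equality.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

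For Bell-pair networks, the partition bound is always the conference key capacity
when there are two targets, at most two helpers, or at most six terminals. It can
fail for every other choice of the numbers of targets and helpers. With three
helpers, the capacity is given by \eqref{eq:three}. We close with three remarks.

First, all our protocols measure before they communicate, while the converses allow
quantum memory and interaction. The three main theorems therefore hold both under
LOCC and in the memory-free model of \cite{neumann}.

Second, under LOCC the theorems extend to links that supply arbitrary
finite-dimensional pure bipartite states, with $c_e$ equal to the entanglement
entropy. Such states can be converted to and from Bell pairs at that rate with
vanishing error \cite{bbps}. We have not treated mixed states or sources that
entangle more than two terminals.

Finally, we have not determined the capacity of general networks with four or more
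helpers. Even for the network of Proposition~\ref{prop:73}, we do not know whether
$31/4$ is achievable. Lemma~\ref{lem:converse} suggests a concrete next problem:
characterize the covers for which the tensor inequality \eqref{eq:finner} holds.

\end{document}
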